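# A Short Proof and a Correction of the Error Bound for Robust Regression via Online Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The RoOFS algorithm of Zhang, Lei, Zhao, Boedihardjo and Lu learns sparse regression coefficients from corrupted responses. Their main theorem bounds its loss under Subset Restricted Strong Convexity (SRSC). Their proof relies on two facts that SRSC does not supply: 1) the solution is stationary for the loss on the true uncorrupted set; and 2) the adaptive threshold admits no very large residual. We make both explicit and prove the published inequality, with its published constants, by two short counting arguments. The same proof gives a stronger inequality. Some correction is unavoidable: the theorem is false as printed, and counterexamples show that neither hypothesis can be deleted. We also prove a bound for fixed points of the algorithm's own iteration.

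## I. Introduction

Robust sparse regression must decide both which features to keep and which samples to trust. RoOFS [1] alternates between these decisions. Its guarantee, Theorem 3 of [1], bounds the final loss by a multiple of a weighted average of two uncorrupted losses, those of the zero vector and of the true coefficients.

A proof has to deal with two sources of error: 1) *the retained features may be wrong*; and 2) *the retained samples may be corrupted*. For the first, [1] minimizes a quadratic model under a support constraint, passes through several norm estimates, and solves the resulting inequality for the loss. For the second, it proves two lemmas on sorted residuals, using a three-part decomposition of the samples. Each half contains a step that fails in general. The contributions of this paper are the following.

- *A short proof of the corrected theorem.* We handle the features by counting those exchanged, and the samples by counting those above the median residual. No result of [1] is used.
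- *Counterexamples to the printed statement.* We do not prove the theorem from SRSC alone, because that statement is false. Both of its clauses fail with a single feature and a single corrupted sample.
- *A guarantee for fixed points of the iteration.* A bound of the same form holds at a fixed point when the retained corrupted samples have limited leverage and limited residual.

Section II discusses earlier work. Section III states the bound, and Section IV describes the iteration and the two hypotheses. Section V contains the proofs, Section VI the counterexamples, and Section VII a summary.

## II. Related Work

### A. Robust Regression Model

Bhatia et al. [2] analyzed hard thresholding of residuals under subset strong convexity and smoothness, including sparse versions of these properties. The leverage condition in our Theorem 4 is of the same kind. Zhang et al. [3], [4] developed the adaptive choice of the retained set that [1] uses. Price et al. [5, Appendix B] gave a small instance on which alternating minimization for robust regression fails, and our first counterexample is in that spirit. We know of no earlier correction or second proof of the theorem in [1].

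### B. Online Feature Selection

Yang et al. [6] introduced the substitution method on which RoOFS builds. As reported in [1], they bounded the error of its local optima without corruption. Beck and Eldar [7] characterized the fixed points of hard thresholding, and our Definition 2 is their notion of $L$-stationarity.

The closest result to our Lemma 1 is due to Fujii [8, Proposition 8 and Theorem 13]. He showed that local search attains the squared ratio of the restricted concavity and smoothness constants. For the corresponding step length this is our weight $1/\alpha$, so we do not claim that weight as new. His argument passes to a set function and proves a localizability property by summing over exchanges, using restricted smoothness. Ours needs only the SRSC inequality, read one coordinate at a time. Balancing added features against dropped ones is a standard idea in local search and hard thresholding [8], [9]. The choice of $0$ and $\beta^*$ as comparison points comes from [1].

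## III. Problem Formulation

Let $X\in\mathbb R^{p\times n}$ and $1\le\mu\le p$. Let $\Omega_\mu$ be the set of vectors in $\mathbb R^p$ with at most $\mu$ nonzero entries. The responses are

$$y=X^T\beta^*+u+\varepsilon,\qquad \beta^*\in\Omega_\mu,$$

where $u$ is the corruption and $\varepsilon$ is dense noise. The uncorrupted set $S_*=\{i:u_i=0\}$ has size $\gamma n$, with $\gamma>1/2$. For $S\subseteq[n]$, let $X_S$ consist of the columns indexed by $S$, and put $f_S(\beta)=\|y_S-X_S^T\beta\|_2^2$. Our upper bounds hold for every value of $\varepsilon$.

**Definition 1 (SRSC Property).** SRSC holds on $S$, with constant $\varphi_\mu>0$, if for all $\beta_1,\beta_2\in\Omega_\mu$,

$$f_S(\beta_1)-f_S(\beta_2)\ge\langle\nabla f_S(\beta_2),\beta_1-\beta_2\rangle+\frac{\varphi_\mu}{2}\|\beta_1-\beta_2\|_2^2 .$$

In [1] this is assumed on a family $\mathcal S_\gamma$ that is left undefined. We take it to be the sets of size at least $\gamma n$. For a step length $\eta>0$ and a number $\kappa>0$, define

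$$\alpha=\frac1{(\eta\varphi_\mu)^2},\qquad \lambda_\kappa=1+\frac{8\kappa^2(1-\gamma)}{2\gamma-1}.$$

Theorem 3 of [1] asserts that the solution $(\hat\beta,\hat S)$ of RoOFS satisfies

$$f_{\hat S}(\hat\beta)-f_{S_*}(\beta^*)\le\frac{\alpha\lambda}{1+\alpha}f_{S_*}(0)+\Big(\frac{\lambda}{1+\alpha}-1\Big)f_{S_*}(\beta^*). \tag{1}$$

Here $\lambda=\lambda_4=1+\frac{128(1-\gamma)}{2\gamma-1}$ in general, and $\lambda=1$ when $|\hat S|<\gamma n$. Inequality (1) is the case $t=1/(1+\alpha)$ of

$$f_{\hat S}(\hat\beta)\le\lambda\big[(1-t)f_{S_*}(0)+t\,f_{S_*}(\beta^*)\big]. \tag{2}$$

## IV. Methodology

RoOFS starts from $\beta=0$ and $S=[n]$, and repeats three steps.

- Move to $\beta-\eta\nabla f_S(\beta)$ on the available features.
- Keep the $\mu$ coefficients of largest magnitude and zero the others.
- Replace $S$ by the $\hat\tau$ samples with the smallest residuals $r=|y-X^T\beta|$.

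We normalize $\eta$ as in the proof in [1]. The pseudocode there absorbs the gradient's factor 2 into $\eta$.

Write $r_{(1)}\le\dots\le r_{(n)}$ for the sorted residuals. The size $\hat\tau$ is the largest $\tau$ with $\lceil n/2\rceil<\tau\le n$ such that

$$r_{(\tau)}\le\frac{2\tau}{\tau_o}\,r_{(\tau_o)}. \tag{3}$$

To define $\tau_o$, put $\tau'=\tau-\lceil n/2\rceil$ and let $M$ be the mean of the $\tau'$ smallest squared residuals. Then $r_{(\tau_o)}^2$ is a squared residual nearest to $M$. Ties may be broken arbitrarily. Unless another $\tau$ is named, $\tau'$, $M$ and $\tau_o$ refer to $\tau=\hat\tau$.

**Definition 2 (Stationarity).** Let $g=\nabla f_S(\hat\beta)$. The vector $\hat\beta$ is *stationary for $S$* if its support lies in a set $\Psi$ of exactly $\mu$ features such that

$$g_j=0\quad(j\in\Psi),\qquad \eta|g_j|\le b:=\min_{i\in\Psi}|\hat\beta_i|\quad(j\notin\Psi).$$

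This says that the first two steps, with all features available, can leave $\hat\beta$ unchanged [7, Lemma 2.2].

The corrected theorem has two hypotheses.

**(H1)** $\hat\beta$ is stationary for $S_*$.

**(H2)** If $\hat\tau>\gamma n$, then $\hat\tau\le4\tau_o$.

Each corresponds to an unsupported step in [1]. The proof of the theorem there uses $\eta\|\nabla f_{S_*}(\hat\beta)\|_\infty\le b$ and $\langle\nabla f_{S_*}(\hat\beta),\hat\beta\rangle\le0$. These are fixed-point relations for $S_*$, although the iteration works with $\hat S$. Step (a) in Lemma 2 of [1] asserts that

$$r_{(\hat\tau)}^2\le\Big(\frac{2\hat\tau}{\tau_o}\,r_{(\tau_o)}\Big)^2\le\frac{64}{\tau'}\,f_{S_*\cap\hat S}(\hat\beta), \tag{4}$$

with no bound on $\hat\tau/\tau_o$. Hypothesis (H2) supplies the bound that matches the constant $64=(2\cdot4)^2$. Remark 1 shows that our proof also works if (4) itself is granted in place of (H2).

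## V. Theoretical Analysis

The first lemma counts features, and the second counts samples.

**Lemma 1.** *Suppose that SRSC holds on $S$ and that $\hat\beta$ is stationary for $S$. Then, for $0\le t\le\min\{1,1/\alpha\}$,*

$$f_S(\hat\beta)\le(1-t)f_S(0)+t\,f_S(\beta^*).$$

*Proof.* Take $g,\Psi,b$ from Definition 2 and put $c=\varphi_\mu b^2/2$. For $\beta\in\Omega_\mu$ and $d=\beta-\hat\beta$, SRSC reads

$$f_S(\beta)-f_S(\hat\beta)\ge\sum_j\Big(g_jd_j+\frac{\varphi_\mu}{2}d_j^2\Big).$$

A term with $j\in\Psi$ is nonnegative, and is at least $c$ if $\beta_j=0$. A term with $j\notin\Psi$ is at least $-g_j^2/(2\varphi_\mu)\ge-\alpha c$, and vanishes if $\beta_j=0$.

Let $\beta^*$ have $k$ nonzero entries outside $\Psi$. Since $\beta^*\in\Omega_\mu$, it has at least $k$ zero entries inside $\Psi$. Hence

$$f_S(0)-f_S(\hat\beta)\ge kc,\qquad f_S(\beta^*)-f_S(\hat\beta)\ge kc-k\alpha c .$$

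With weights $1-t$ and $t$, the right sides add up to $kc(1-t\alpha)\ge0$. ∎

**Lemma 2.** *Let $\hat S$ be the set of $\hat\tau$ samples selected at an arbitrary vector $\hat\beta$. Then $f_{\hat S}(\hat\beta)\le\lambda f_{S_*}(\hat\beta)$, with $\lambda=1$ if $\hat\tau\le\gamma n$, and with $\lambda=\lambda_\kappa$ if $\hat\tau\le\kappa\tau_o$.*

*Proof.* The first case holds because $\hat S$ carries the smallest residuals.

For the second, let $m=r_{(\lceil n/2\rceil)}$ be the median. Since $\tau'\le\lceil n/2\rceil$, we have $M\le m^2$. A squared residual above $m^2$ is then farther from $M$ than $m^2$ is, so $r_{(\tau_o)}\le m$, and (3) gives $r_{(\hat\tau)}\le2\kappa m$. Fewer than $n/2$ residuals are below $m$, so $f_{S_*}(\hat\beta)\ge(\gamma-\frac12)nm^2$. As there are $(1-\gamma)n$ corrupted samples,

$$f_{\hat S}(\hat\beta)\le f_{S_*}(\hat\beta)+(1-\gamma)n\,r_{(\hat\tau)}^2\le\Big(1+\frac{4\kappa^2(1-\gamma)}{\gamma-\frac12}\Big)f_{S_*}(\hat\beta). \tag{5}$$

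The last factor is $\lambda_\kappa$. ∎

**Theorem 3.** *Assume SRSC on $S_*$, (H1) and (H2). Then (1) holds with $\lambda=1+\frac{128(1-\gamma)}{2\gamma-1}$, and with $\lambda=1$ if $|\hat S|\le\gamma n$. More generally, (2) holds with these values of $\lambda$ for every $0\le t\le\min\{1,1/\alpha\}$. Without (H2), the same conclusions hold with $128$ replaced by $8(\hat\tau/\tau_o)^2$.*

*Proof.* Apply Lemma 2 with $\kappa=4$, or with $\kappa=\hat\tau/\tau_o$, and then Lemma 1 with $S=S_*$. This gives (2). Taking $t=1/(1+\alpha)$ gives (1). ∎

**Remark 1.** Suppose that $\hat\tau>\gamma n$ and that (4) is granted instead of (H2). Then $\tau'\ge\gamma n+1-\lceil n/2\rceil>(\gamma-\frac12)n$. Inserting (4) into the first inequality of (5) again gives $\lambda_4$. Thus our argument also yields (1) when the unsupported step of [1] is taken as written.

**Remark 2.** When $f_{S_*}(\beta^*)<f_{S_*}(0)$, the weight $\min\{1,1/\alpha\}$ gives a strictly better bound than (1). The range of $t$ in Lemma 1 is sharp. For $\alpha\ge1$, take $X=I_2$, $S=\{1,2\}$, $\mu=1$, $\varphi_\mu=2$, $\eta=1/(2\sqrt\alpha)$, $y=(1,\sqrt\alpha)$ and $\beta^*=(0,\sqrt\alpha)$. Then $\hat\beta=(1,0)$ is stationary, and the lemma reads $\alpha\le1+\alpha-t\alpha$.

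This completes the proof of the corrected theorem. A fixed point of the iteration, however, is stationary for $\hat S$ and need not satisfy (H1). Lemma 1 also handles that case.

**Theorem 4.** *Suppose that SRSC holds on $\hat S$ and that $\hat\beta$ is stationary for $\hat S$. Put $A=\hat S\cap S_*$ and $B=\hat S\setminus S_*$. Let $\theta,\psi\ge0$ satisfy $\psi+2\theta<\pi/2$ and*

$$\|X_B^Tv\|_2\le\tan\theta\,\|X_A^Tv\|_2\ \text{ whenever }\|v\|_0\le2\mu,\qquad f_B(\hat\beta)\le\tan^2\psi\;f_A(\hat\beta).$$

*Then (2) holds for $0\le t\le\min\{1,1/\alpha\}$ with $\lambda=1+\tan^2(\psi+2\theta)$.*

*Proof.* Let $\beta$ equal $\beta^*$ with probability $t$, and $0$ otherwise. Define $a,e,F,R\ge0$ by

$$a^2=f_A(\hat\beta),\quad e^2=f_B(\hat\beta),\quad F^2=a^2+e^2,\quad R^2=\mathbb E f_A(\beta).$$

If $a=0$, then $F=0$ and there is nothing to prove. Assume $a>0$.

By the triangle inequality, $X_A^T(\beta-\hat\beta)$ has root mean square norm at most $a+R$. Therefore $y_B-X_B^T\beta$ has root mean square norm at most $e+(a+R)\tan\theta$. Lemma 1 with $S=\hat S$ gives

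$$a^2+e^2\le R^2+\big(e+(a+R)\tan\theta\big)^2 .$$

Subtracting $R^2+e^2$ and dividing by $a+R$, we obtain $a-R\le2e\tan\theta+(a+R)\tan^2\theta$. Multiply by $\cos^2\theta$, and use $a\ge F\cos\psi$ and $e\le F\sin\psi$:

$$R\ge a\cos2\theta-e\sin2\theta\ge F\cos(\psi+2\theta).$$

Since $F^2=f_{\hat S}(\hat\beta)$ and $R^2\le\mathbb Ef_{S_*}(\beta)$, this proves (2). ∎

In this setting, (1) holds with the published $\lambda$ whenever $\tan^2(\psi+2\theta)\le128(1-\gamma)/(2\gamma-1)$. It holds with $\lambda=1$ when no corrupted sample is retained. Like the proof in [1], both theorems need the gradient condition on discarded features, which a single pass over the feature stream need not ensure.

## VI. Counterexamples

In both examples $p=\mu=1$ and $\beta^*=0$. The order of the features therefore plays no role, and the right side of (2) equals $\lambda f_{S_*}(0)$ whatever the value of $\alpha$.

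### A. Failure without (H1)

Take $n=7$, $\varepsilon=0$, $\eta=1/40$ and

$$X=(1,1,1,1,4,15,15),\qquad y=u=(0,0,0,0,5,0,0)^T .$$

Then $\gamma n=6$, and SRSC holds with $\varphi_\mu=2$ on every nonempty set.

Since $\nabla f_{[7]}(0)=-40$, the first iterate is $\beta=1$, with residuals $(1,1,1,1,1,15,15)$. For each $\tau\in\{5,6,7\}$ we have $M=r_{(\tau_o)}=1$ and $\tau_o\le5$, so the right side of (3) lies in $[2,14]$. Hence $\hat\tau=5$ and $\hat S=\{1,\dots,5\}$. As $\nabla f_{\hat S}(1)=0$, RoOFS returns $\hat\beta=1$. But

$$f_{\hat S}(\hat\beta)=5,\qquad f_{S_*}(0)=0 .$$

Thus (1) fails for every $\lambda$. Here $\hat\tau<\gamma n$, so (H2) holds, and the example also refutes the clause with $\lambda=1$.

### B. Failure without (H2)

Take $n=130$ and

$$X=(1,1,0,\dots,0),\qquad y=\big(0,0,0,\sqrt{0.99},\underbrace{1,\dots,1}_{125},20\big)^T .$$

Only the last sample is corrupted, and the other responses are noise. SRSC holds with $\varphi_\mu=2$ on every set of size at least $\gamma n=129$. Also $\lambda_4=2$ and $f_{S_*}(0)<126$, so (1) would give $f_{\hat S}(\hat\beta)<252$.

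Let $\hat\beta$ be *any* real number, and let $\tau$ be the rank of the last sample's residual. Then $128\le\tau\le130$ and $63\le\tau'\le65$. Among the $\tau'$ smallest squared residuals, at least one is $0$, none exceeds $1$, and at most four are below $1$. Therefore

$$0.93<\tfrac{59}{63}\le M\le\tfrac{64}{65}<0.99 .$$

Since $0.99$ is itself a squared residual, $r_{(\tau_o)}^2\in[0.87,0.99]$. This forces $\tau_o\le4$ and $r_{(\tau_o)}>0.9$. The right side of (3) then exceeds $2\cdot128\cdot0.9/4>20$. So the corrupted sample is retained, and $f_{\hat S}(\hat\beta)\ge400$.

No coefficient vector at all satisfies (1) on this instance, so reading $\hat\beta$ as a global minimizer does not rescue the statement. In particular, (1) fails at $\hat\beta=0$, which satisfies (H1). Lemma 2 of [1] fails there too.

### C. Scope of the Examples

In both examples, the comparisons in (3) and the violation of (1) are strict, and they persist under small changes of $\varepsilon$. The failures therefore have positive probability under Gaussian noise.

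In [4, Eq. (4)], the search for $\tau_o$ is restricted to ranks at least $\lceil n/2\rceil$. This restriction does not appear in [1]. If it is imposed, (H2) is automatic and the proof of Lemma 2 applies with $\kappa=2$. The first example is unaffected, so SRSC alone remains insufficient.

## VII. Conclusion

The RoOFS error bound does not follow from SRSC alone. Once the two facts used in its original proof are stated as hypotheses, it follows from a count of exchanged features and a count of residuals above the median. This argument recovers the published constants and raises the weight on the true coefficients from $1/(1+\alpha)$ to $\min\{1,1/\alpha\}$. Under a leverage condition and a residual condition, the feature count also bounds the loss at fixed points of the iteration.
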